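\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\bbF}{\mathbb{F}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\ceil}[1]{\lceil #1\rceil}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On the Trade-off Between Rounds and Communication in Universal All-to-All Encode}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider all-to-all encode, in which each of $K$ processors holds one element of a finite field and requires a prescribed linear combination of all $K$ elements. The processors use linear coding over a fully connected network, and each has $p$ independently addressed ports. Wang and Raviv gave a universal algorithm, i.e., one whose scheduling serves every matrix, that uses the minimum number of rounds, $L=\ceil{\log_{p+1}K}$. They left a gap between its communication and their lower bound of about $\sqrt{2K}/p$.

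For $p=o(\sqrt K)$, every finite field, and \emph{every} budget of $T\ge L$ rounds, we determine the optimal communication of a universal algorithm up to a factor $1+o(1)$. The answer is an explicit function of $K$, $p$ and $T$, obtained from a new lower bound and a matching algorithm. In particular, we find the asymptotic optimum among algorithms with the minimum number of rounds. For example, if $p=1$ and $K=4^j+1$, this optimum is $(7/4+o(1))\sqrt K$, whereas the earlier upper and lower bounds are about $3\sqrt K$ and $\sqrt{2K}$.
\end{abstract}

\section{Introduction}

In a coded storage or computation system without a master, the processors have to produce the codeword among themselves. Wang and Raviv~\cite{WR24} reduced this task, for an arbitrary linear code, to broadcast, reduce, and the following collective operation.

\begin{definition}\textbf{(All-to-all encode)}~\cite{WR22,WR24}
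A matrix $\mb C\in\bbF_q^{K\times K}$ is known to processors $\mathrm P_0,\ldots,\mathrm P_{K-1}$. Processor $\mathrm P_k$ starts with $x_k\in\bbF_q$ and must end with $\widetilde x_k$, where
\[
(\widetilde x_0,\ldots,\widetilde x_{K-1})=(x_0,\ldots,x_{K-1})\cdot\mb C .
\]
An algorithm that achieves this for all inputs \emph{computes} $\mb C$.
\end{definition}

An algorithm has a \emph{scheduling}, which fixes the sender, receiver, round and length of every message, and a \emph{coding scheme}, which fixes the coefficients of the linear combinations. It is \emph{universal} if one scheduling computes every $\mb C$, given a suitable coding scheme.

Let $C_1$ be the number of rounds and $C_2$ the number of field elements transferred in sequence. For processors with $p$ ports we write
\[
b=p+1,\qquad L=\ceil{\log_bK}.
\]
The \emph{prepare-and-shoot} algorithm~\cite[Theorem~3]{WR24} is universal and has
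\begin{equation}\label{eq:ps}
C_1=L,\qquad C_2=\frac{b^{\ceil{L/2}}+b^{\floor{L/2}}-2}{p}.
\end{equation}
Conversely, every universal algorithm has $C_1\ge L$ and $C_2\ge\sqrt{2K}/p-O(1)$~\cite[Lemmas~1 and~2]{WR24}.

These lower bounds treat the two metrics separately. They do not tell whether~\eqref{eq:ps} can be improved within $L$ rounds, or how much communication an additional round saves. We answer both questions asymptotically.

\subsection*{Communication model}

We use the linear model of~\cite{WR24}. The network is fully connected and synchronous. In a round, a processor may send $p$ messages and receive $p$ messages, one per port. Messages and outputs are $\bbF_q$-linear functions of the processor's own element and of what it received in earlier rounds. If $m_t$ is the largest number of field elements in a message of round $t$, then $C_2=\sum_tm_t$. The running time is $\alpha C_1+\beta\ceil{\log_2q}\,C_2$, where $\alpha$ is the start-up time and $\beta$ is the time per bit.

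Ports are addressed independently, so several of them may lead to the same partner. Our lower bound holds with or without this convention, and our algorithm relies on it only when $p$ is unbounded.

For $T\ge L$, let $C_2^*(T)$ be the least $C_2$ of a universal algorithm with at most $T$ rounds. Asymptotic statements refer to $K\to\infty$, and $p,q,T$ may vary with $K$. We write $[n]=\{1,\ldots,n\}$ and $[0,n]=\{0,\ldots,n\}$.

\subsection*{Our Contributions}

We define an explicit function $\Gamma_T(K)$ and prove that, for $p=o(\sqrt K)$, every $q$ and every $T\ge L$,
\[
C_2^*(T)=(1+o(1))\,\Gamma_T(K)
\]
(Theorem~\ref{thm:main}). In this range of parameters, the result has the following parts and consequences.

\begin{itemize}
\item We give a lower bound on $C_2$ that depends on the number of rounds. For almost all matrices, it holds asymptotically even if the scheduling is tailored to the matrix (Section~\ref{sec:lower}).

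\item We give a matching universal algorithm, \emph{prepare-mix-and-shoot}, which stays within the budget of $T$ rounds exactly. Small clusters of processors use network coding to set many entries of the matrix, at the price of corrupting others. The clusters are arranged so that every corrupted entry is corrected by another cluster running at the same time (Sections~\ref{sec:clusters} and~\ref{sec:algorithm}).

\item With the minimum number of rounds, the optimum is $(1+o(1))\Gamma_L(K)$, while the cost in~\eqref{eq:ps} equals $\Gamma_L(b^L)$. We thus improve~\eqref{eq:ps} by at least a constant factor, with no extra round, whenever $K/b^L$ is bounded away from $1$. When $K/b^L\to1$, no such improvement is possible (Corollary~\ref{cor:min}).

\item With a fixed number $s\ge2$ of extra rounds, the optimum is asymptotically $1+\frac{p+2}{2ps}+O(\frac{\log s}{s^2})$ times $\sqrt{2K}/p$ (Corollary~\ref{cor:extra}).
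\end{itemize}

Table~\ref{tab:costs} gives sample values. The results concern leading constants, and the $o(1)$ term of our algorithm decays slowly.

\begin{table}[h]
\centering
\begin{tabular}{lccccccc}
\toprule
Extra rounds $T-L$ & 0&1&2&3&4&5&10\\
\midrule
Upper bound of~\cite{WR24} &2&2&2&2&2&2&2\\
Optimum (Theorem~\ref{thm:main}) &2&1.750&1.679&1.637&1.608&1.587&1.529\\
Lower bound of~\cite{WR24} &1.414&1.414&1.414&1.414&1.414&1.414&1.414\\
\bottomrule
\end{tabular}
\caption{Limit of $C_2/\sqrt K$ for $p=1$ and $K=4^j$, as $j\to\infty$.}
\label{tab:costs}
\end{table}

\section{Related works}

All-to-all encode was introduced in~\cite{WR22} and developed in~\cite{WR24}, following work of Jeong et al.~\cite{JLG18} on masterless encoding. The bounds quoted above are the best published ones known to us. Recent studies of collective operations~\cite{ZS26,Yang} concern the rates of particular operations, such as all-reduce, on capacitated networks. A counting converse for linear computation in a different, server--user model appears in~\cite{NPME26}.

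Several of our tools are borrowed. The idea of counting coding schemes is from~\cite{WR22,WR24}. We refine it by bounding the useful length of each message and by counting messages only up to a change of basis. Similar rank restrictions underlie butterfly factorizations~\cite{LZRG24}, and counting parameters modulo changes of basis is standard for quiver representations (see, e.g.,~\cite{AJ20}).

The first and last phases of our algorithm follow prepare-and-shoot, and use the all-gather of Bruck et al.~\cite{Bruck97}. The same two phases make up the classical two-dimensional matrix--vector product~\cite{Grama03}. In the middle phase we express transfer matrices as sums over paths, as in algebraic network coding~\cite{KM03}, and one of our clusters uses the de~Bruijn graph~\cite{dB46}.

\section{The trade-off function}\label{sec:function}

Fix $p$ and $T$. A message of round $t$ depends on at most $b^{t-1}$ inputs and affects at most $b^{T-t}$ outputs. We will see that its useful length is therefore at most
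\[
c_t=\min(b^{t-1},b^{T-t}),
\]
and that the best message lengths are as equal as these caps allow. Accordingly, for a real number $0\le\lambda\le\lambda_{\max}\triangleq b^{\floor{(T-1)/2}}$, let $\nu_t=\min(\lambda,c_t)$ for $t\in[T]$. Define
\begin{equation}\label{eq:Phi}
\Phi(\mu_1,\ldots,\mu_T)=\frac12\Big(2+p\sum_t\mu_t\Big)^2-1-\frac{p(p+2)}2\sum_t\mu_t^2 ,
\end{equation}
and let
\[
S(\lambda)=\sum_t\nu_t,\qquad U(\lambda)=pS(\lambda)+2,\qquad F(\lambda)=\Phi(\nu_1,\ldots,\nu_T).
\]

These continuous functions have closed forms. Associate with $\lambda$ the integers
\[
a=\min\{i\in\bbZ_{\ge0}:\lambda\le b^i\},\qquad M=b^a,\qquad r=T-2a\ge1 .
\]
The sequence $(\nu_t)$ consists of $1,b,\ldots,b^{a-1}$, then $r$ copies of $\lambda$, and then $b^{a-1},\ldots,b,1$. Since $b^2-1=p(p+2)$, summing the geometric series gives
\begin{align}
S&=\frac{2(M-1)}p+r\lambda,\qquad\qquad U=2M+pr\lambda,\label{eq:S}\\
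F&=\frac{U^2}2-M^2-\frac{p(p+2)}2\,r\lambda^2\label{eq:FU}\\
 &=M^2+pr\lambda(2M-\lambda)+p^2\binom r2\lambda^2 .\label{eq:F}
\end{align}
In the interior of an interval on which $a$ is constant,
\begin{equation}\label{eq:der}
\frac{dF}{dU}=2(M-\lambda)+p(r-1)\lambda>0 .
\end{equation}
Hence $F$ increases strictly from $F(0)=1$ to $F(\lambda_{\max})=b^T$.

\begin{definition}\textbf{(Trade-off function)}
For $1\le K\le b^T$, let $\Gamma_T(K)=S(\lambda)$, where $\lambda$ is the unique solution of $F(\lambda)=K$.
\end{definition}

Evaluating $\Gamma_T(K)$ amounts to solving a quadratic equation. Note that $\Gamma_L(b^L)=\sum_tc_t$ is the value of $C_2$ in~\eqref{eq:ps}.

\begin{theorem}\label{thm:main}
In the above model, let $K\to\infty$ with $p=o(\sqrt K)$. For any choice of field sizes $q$ and round budgets $T\ge\ceil{\log_{p+1}K}$,
\[
C_2^*(T)=(1+o(1))\,\Gamma_T(K).
\]
\end{theorem}

For example, let $p=1$, $T=2j+1$ and $\lambda=2^{j-2}$. Then $M=\lambda$ and $r=5$, so $F=16M^2=4^j$ and $S=7M-2$. Together with Lemma~\ref{lem:stable} below, this gives the constant $7/4$ for $K=4^j+1$, where $T=L$.

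We record two lemmas for later use.

\begin{lemma}\label{lem:basic}
Let $T=L+s$ with $s\ge0$. For every $\lambda$:
\begin{enumerate}[(a)]
\item $U^2\ge2F$, and if $r\ge2$ then $U^2\le4F$.
\item $2F\ge(1-3/r)\,p^2S^2$.
\item If $F\le K$ then $r\ge s$. If $F\ge K$ then $r\le s+3+2\log_2r$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $\lambda\le M$, equation~\eqref{eq:F} gives
\begin{equation}\label{eq:Fbounds}
M^2+pr\lambda M+p^2\binom r2\lambda^2\le F\le(1+pr)^2M^2\le b^2r^2M^2 .
\end{equation}
The first claim of (a) follows from~\eqref{eq:FU}. The second follows from~\eqref{eq:Fbounds} and $\binom r2\ge r^2/4$. For (b), substitute $\sum_t\nu_t^2\le\lambda S\le S^2/r$ and $p+2\le3p$ in~\eqref{eq:Phi}.

For (c), note that $b^r=b^T/M^2$. If $F\le K$, then $M^2\le b^L$, so $r\ge s$. If $F\ge K>b^{L-1}$, then~\eqref{eq:Fbounds} gives $b^r\le b^{s+3}r^2$.
\end{proof}

\begin{lemma}\label{lem:stable}
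If $\lambda\le\lambda'$ and $F(\lambda)=(1-\eps)F(\lambda')$, then
\[
1-4\sqrt\eps\ \le\ U(\lambda)/U(\lambda')\ \le\ (1-\eps)^{1/4}.
\]
\end{lemma}
\begin{proof}
Write $F,U$ and $F',U'$ for the values at $\lambda$ and $\lambda'$. By~\eqref{eq:der} and~\eqref{eq:Fbounds},
\[
U\frac{dF}{dU}\le(2M+pr\lambda)(2M+p(r-1)\lambda)\le4F .
\]
Thus $F/U^4$ is non-increasing, which is the upper bound.

For the lower bound, suppose first that $r\ge2$ throughout $(\lambda,\lambda')$. There $pr+2\le4p(r-1)$, and since $U=2(M-\lambda)+(pr+2)\lambda$, we have $dF/dU\ge U/4$. Therefore
\[
(U'-U)^2/8\le(U'^2-U^2)/8\le F'-F\le\eps U'^2/2,
\]
so $U'-U\le2\sqrt\eps\,U'$.

Suppose next that $r=1$ throughout. Then $F'\le2MU'$ and $F'-F=(U'-U)(2M-\lambda-\lambda')$. Moreover,
\[
\frac{2M-\lambda-\lambda'}M\ge1-\frac\lambda M\ge1-\frac\lambda{\lambda'}\ge\frac{U'-U}{U'} .
\]
Hence $\eps\ge\frac12(1-U/U')^2$, and again $U'-U\le2\sqrt\eps\,U'$.

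A general interval splits into at most two intervals of these kinds, on each of which $F$ has relative change at most $\eps$. Adding the two estimates completes the proof.
\end{proof}

\section{Lower bounds}\label{sec:lower}

We first bound the number of matrices that one scheduling can compute.

\begin{lemma}\label{lem:count}
For every scheduling with at most $T$ rounds, there are $\lambda$ with $S(\lambda)\le C_2$ and an integer $T'\le\min(T,S(\lambda))$ such that the scheduling computes at most $q^{K(F(\lambda)+2pT')}$ matrices.
\end{lemma}
\begin{proof}
Append empty rounds so that there are exactly $T$. Starting from $R_0=1$, define
\[
\mu_t=\min(m_t,\,b^{T-t},\,R_{t-1}),\qquad R_t=R_{t-1}+p\mu_t .
\]
By induction $R_t\le b^t$, so $\mu_t\le c_t$. Let $T'$ be the number of nonzero $\mu_t$. We bring any coding scheme to a normal form in two steps, without changing the matrix it computes.

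First, consider a message $\mb y$ of round $t$, and regard its received value as a free variable. Its contribution to the output vector is $\mb y\mb J$ for some matrix $\mb J$. The receiver can influence at most $b^{T-t}$ processors, itself included, so $\operatorname{rank}\mb J\le b^{T-t}$. Choose a projection $\Pi$ of this rank with $\Pi\mb J=\mb J$, and a rank factorization $\Pi=\Pi_1\Pi_2$. Let the sender transmit $\mb y\Pi_1$, and let the receiver use $\mb y\Pi_1\Pi_2$ in place of $\mb y$. No output changes and no message gets longer. After treating the messages one by one, those of round $t$ have length at most $\min(m_t,b^{T-t})$.

Second, we arrange that every port delivers exactly $\mu_t$ elements in round $t$, where unused ports deliver zeros. The memory of a processor after round $t$ is then a vector of length $R_t$. Suppose this has been done before round $t$, in such a way that every processor can recover its original messages. A message of round $t$ then equals $\mb s\mb E'$, where $\mb s\in\bbF_q^{R_{t-1}}$ is the sender's memory and $\operatorname{rank}\mb E'\le\mu_t$. Extend the column space of $\mb E'$ to a subspace of dimension $\mu_t$, and let $\mb E$ be its basis in reduced echelon form. The sender transmits $\mb s\mb E$, from which the receiver can recover $\mb s\mb E'$.

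A scheme in normal form is specified by one subspace per message and one vector in $\bbF_q^{R_T}$ per output. The number of $\mu$-dimensional subspaces of $\bbF_q^R$ is $1$ if $\mu=0$, and in general it is at most
\[
q^{\mu(R-\mu)}\prod_{i\ge1}(1-q^{-i})^{-1}<4q^{\mu(R-\mu)}\le q^{\mu(R-\mu)+2}.
\]
So the base-$q$ logarithm of the number of normal forms, divided by $K$, is at most
\begin{align*}
R_T+p\sum_t\mu_t(R_{t-1}-\mu_t)+2pT'
&=1+2p\sum_t\mu_t+p^2\sum_{t<t'}\mu_t\mu_{t'}-p\sum_t\mu_t^2+2pT'\\
&=\Phi(\mu_1,\ldots,\mu_T)+2pT' .
\end{align*}

Since $\mu_t\le c_t$, there is $\lambda$ with $S(\lambda)=\sum_t\mu_t$, and $T'\le S(\lambda)\le C_2$. Whenever $\nu_t<\lambda$ we have $\nu_t=c_t\ge\mu_t$. Hence
\[
\sum_t(\mu_t^2-\nu_t^2)\ge2\sum_t\nu_t(\mu_t-\nu_t)=2\sum_t(\nu_t-\lambda)(\mu_t-\nu_t)\ge0 ,
\]
and~\eqref{eq:Phi} gives $\Phi(\mu_1,\ldots,\mu_T)\le F(\lambda)$.
\end{proof}

This yields the lower bound in Theorem~\ref{thm:main}, with an explicit error term.

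\begin{theorem}\label{thm:lower}
If $p\le\sqrt K$ and $T\ge L$, then over every finite field
\[
pC_2^*(T)+2\ge(1-10K^{-1/4})\,(p\Gamma_T(K)+2).
\]
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:count} to an optimal universal scheduling. If $F(\lambda)\ge K$, then $C_2\ge S(\lambda)\ge\Gamma_T(K)$. Otherwise, we claim that
\begin{equation}\label{eq:Tprime}
pT'\le3\sqrt K .
\end{equation}
If $r\ge2$, then $pT'\le U\le2\sqrt K$ by Lemma~\ref{lem:basic}(a). If $r=1$, then $pT'\le p(2a+1)\le2M+p\le3\sqrt K$, because $M^2\le F$.

All $q^{K^2}$ matrices are computed, so $F(\lambda)\ge K-6\sqrt K$. The theorem follows from Lemma~\ref{lem:stable}, with $F(\lambda')=K$ and $\eps\le6/\sqrt K$.
\end{proof}

\begin{remark}[Specific algorithms]
Fix $\eps\in(0,1)$ and let $p=o(\sqrt K)$. Consider all schedulings with at most $T$ rounds and $C_2\le(1-\eps)\Gamma_T(K)$. For large $K$, each has $F(\lambda)\le(1-\eps^2/20)K$ by Lemma~\ref{lem:stable}, and satisfies~\eqref{eq:Tprime}. Its normal forms depend only on the $T'$ nonzero values $\mu_t$, each at most $U=O(K)$, and on the senders in those rounds. There are $2^{O(K^{3/2}\log K)}$ choices for these data. So all of these schedulings together compute only a $q^{-\Omega(K^2)}$ fraction of the matrices.
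\end{remark}

\section{Clusters}\label{sec:clusters}

To meet the lower bound, almost every coefficient counted in Lemma~\ref{lem:count} must set its own entry of $\mb C$. To this end, our messages combine the sender's data with what it received earlier. Such messages also carry data along unintended paths. We therefore begin with building blocks that set some entries of a matrix and make no promise about the others.

Fix a positive integer $w$, and call a vector in $\bbF_q^w$ a \emph{packet}.

\begin{definition}\textbf{(Cluster)}\label{def:cluster}
A cluster is a set of $P$ processors with a fixed scheduling, in which each processor starts with $D$ input packets and ends with $D$ output packets. The input packets are partitioned into $n$ groups of $B=PD/n$ packets, and so are the output packets. Every coding scheme thus has a \emph{transfer matrix}, which is an $n\times n$ array of $Bw\times Bw$ blocks.

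The cluster \emph{controls} a set $\Omega$ of positions in this array if every assignment of values to the blocks in $\Omega$ is attained by some transfer matrix. Its \emph{yield}, the number of controlled entries per processor, is then $Y=|\Omega|(Bw)^2/P$.
\end{definition}

\subsection{The cube cluster}

The three terms of~\eqref{eq:F} will correspond to paths of length zero, one and two in the following cluster. It is the only cluster needed when $p$ is bounded.

\begin{lemma}\label{lem:cube}
Let $d\le p$, $r$, $\ell\le N$ and $\sigma$ be positive integers, with $N\ge2$ and $w\mid\sigma$. There is an $r$-round cluster with $D=N\sigma/w$ and messages of length at most $\ceil{\ell\sigma/\floor{p/d}}$, such that
\begin{equation}\label{eq:cube}
n=(d+1)^rN,\qquad Bw=\sigma,\qquad Y=\sigma^2\Big(N^2+dr\ell(2N-\ell-1)+d^2\binom r2\ell^2\Big).
\end{equation}
If $r=1$, another choice of groups gives
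\begin{equation}\label{eq:clique}
n=N,\qquad Bw=(d+1)\sigma,\qquad Y=(d+1)\sigma^2\ell(2N-\ell-1).
\end{equation}
\end{lemma}
\begin{proof}
Index the processors by $u\in[0,d]^r$. Processor $u$ has input $\mb x_u$ and output $\mb z_u$ in $\bbF_q^{N\sigma}$. Cut each into $N$ \emph{slices} of length $\sigma$, and let every slice be a group.

In round $t$, processor $u$ sends a vector $\mb y_{uv}\in\bbF_q^{\ell\sigma}$ to each of the $d$ processors $v$ that differ from $u$ only in coordinate $t$. Each vector is spread over $\floor{p/d}$ ports. The coding scheme is
\[
\mb y_{uv}=\mb x_u\mb A_{uv}+\sum_{u'}\mb y_{u'u}\mb G_{u'uv},\qquad
\mb z_v=\mb x_v\mb D_v+\sum_u\mb y_{uv}\mb B_{uv},
\]
where $u'$ ranges over the processors that sent to $u$ before round $t$.

Data travel along paths that change coordinates in increasing order, and exactly one such path joins any ordered pair of processors. The transfer matrix from one processor's input to another's output is therefore
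\[
\mb D_v,\qquad \mb A_{uv}\mb B_{uv},\qquad \mb A_{u'u}\mb G_{u'uv}\mb B_{uv}
\]
at Hamming distance $0$, $1$ and $2$, respectively. View each as an $N\times N$ array of $\sigma\times\sigma$ blocks.

At distance $0$, all $N^2$ blocks are controlled by $\mb D_v$.

At distance $1$, we control the $\ell(2N-\ell-1)$ blocks $(i,j)$ with $i\ne j$ and $\min(i,j)\le\ell$. Write the target as
$\left(\begin{smallmatrix}\mb Q&\mb Q'\\ \mb Q''&*\end{smallmatrix}\right)$,
where $\mb Q=\mb Q_{uv}$ has order $\ell\sigma$. The diagonal blocks of $\mb Q$ are not prescribed. Fill them with zeros, and then choose the diagonal entries one at a time so that all leading principal minors are nonzero. This is possible over any field, since each such minor is an affine function of its last diagonal entry, with the previous minor as its slope. Now take
\[
\mb A_{uv}=\begin{pmatrix}\mb Q\\ \mb Q''\end{pmatrix},\qquad
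\mb B_{uv}=\begin{pmatrix}\mb I&\mb Q^{-1}\mb Q'\end{pmatrix}.
\]

At distance $2$, the upper left $\ell\times\ell$ blocks form the matrix $\mb Q_{u'u}\mb G_{u'uv}$. Here $\mb Q_{u'u}$ is invertible, and $\mb G_{u'uv}$ occurs in no other path of length at most two. So these $\ell^2$ blocks are controlled as well.

Each processor has $dr$ processors at distance $1$ and $d^2\binom r2$ at distance $2$, which proves~\eqref{eq:cube}.

If $r=1$, all distances are at most $1$. Let group $i$ consist of the $i$-th slices of all $d+1$ processors. The positions $(i,j)$ with $i\ne j$ and $\min(i,j)\le\ell$ are then controlled, which proves~\eqref{eq:clique}.
\end{proof}

\subsection{The shift cluster}

We will need $n$ to stay bounded as $p$ grows. The next cluster achieves this, and realizes the last term of~\eqref{eq:F}.

\begin{lemma}\label{lem:shift}
For $r\ge2$ and $D\ge1$, there is an $r$-round cluster with messages of length $Dw$ and
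\[
n=2^r,\qquad Bw=p^2Dw,\qquad Y=\binom r2p^2(Dw)^2 .
\]
\end{lemma}
\begin{proof}
Index the processors by $(u,i,j)\in\bbZ_2^r\times[p]^2$, and group the packets according to $u$. In round $t$, processor $(u,i,j)$ sends to $(u+e_t,j,k)$ for every $k\in[p]$, where $e_t$ is the $t$-th unit vector. Every processor then receives $p$ messages.

A message is the sender's input plus a combination of the messages it received earlier, with a separate $Dw\times Dw$ coefficient matrix for each pair of an incoming and a later outgoing message. An output is the sum of all messages received.

Let $v=u+e_t+e_{t'}$ with $t<t'$. The only path from $(u,i,j)$ to $(v,k,l)$ passes through $(u+e_t,j,k)$. Its transfer matrix is the coefficient of its pair of messages, and different such paths have different pairs. Hence all positions $(u,v)$ at Hamming distance $2$ are controlled. There are $2^r\binom r2$ of them, and $P=2^rp^2$.
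\end{proof}

\subsection{Tiling a matrix with clusters}

The set $\Omega$ may be a small part of the array, and the remaining blocks contain interference. We show that an arbitrary matrix is nevertheless a sum of transfer matrices, with almost no controlled position wasted.

Index the groups by $\bbZ_n$. A \emph{tile} on a finite set $X$ is a pair $\tau=(\phi_\tau,\psi_\tau)$ of maps $\bbZ_n\to X$. For an $n\times n$ block matrix $\mb H$, let $\mb H^\tau$ be the $X\times X$ block matrix whose block $(\xi,\eta)$ is the sum of all $\mb H_{ij}$ with $\phi_\tau(i)=\xi$ and $\psi_\tau(j)=\eta$.

\begin{lemma}\label{lem:tiling}
For every nonempty $\Omega\subseteq\bbZ_n^2$ and every $\eps>0$, there are a finite set $X$, a finite family of tiles on $X$, and an integer $\Delta\le(1+\eps)n|X|/|\Omega|$ with the following properties.
\begin{enumerate}[(a)]
\item Every element of $X$ equals $\phi_\tau(i)$ for exactly $\Delta$ pairs $(\tau,i)$, and equals $\psi_\tau(j)$ for exactly $\Delta$ pairs $(\tau,j)$.
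\item For any cluster that controls $\Omega$, every $X\times X$ array of $Bw\times Bw$ blocks equals $\sum_\tau(\mb H_\tau)^\tau$ for some transfer matrices $\mb H_\tau$ of the cluster.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\omega=|\Omega|/n^2$, choose $k\ge1$ with $n^2(1-\omega)^k\le\eps$, and let $X=(\bbZ_n^2)^k$. A \emph{cell} is a pair consisting of a row $\xi=(i_h,i'_h)_{h\in[k]}$ and a column $\eta=(j_h,j'_h)_{h\in[k]}$. We say that the cell has a \emph{hit} at $h$ if
\[
(i_h+j'_h,\ j_h+i'_h)\in\Omega .
\]
For a fixed row and a uniformly random column, these $k$ pairs are independent and uniform in $\bbZ_n^2$. The same holds with rows and columns exchanged. So if $V_h$ is the set of cells with no hit before $h$, then every row and every column has exactly $(1-\omega)^{h-1}|X|$ cells in $V_h$.

For $h\in[k]$, partition $V_h$ into $n\times n$ \emph{frames} by fixing all coordinates except $i_h$ and $j_h$. Each frame defines a tile of \emph{level} $h$: $\phi(i)$ is its row with $i_h+j'_h=i$, and $\psi(j)$ is its column with $j_h+i'_h=j$. Call the image of $\Omega$ the \emph{core} of the tile. It consists of the cells of the frame that have a hit at $h$. Hence the cores of level $h$ partition $V_h\setminus V_{h+1}$. In addition, for each cell $(\xi,\eta)\in V_{k+1}$, take the constant tile $\phi\equiv\xi$, $\psi\equiv\eta$.

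Every row and every column meets exactly $(1-\omega)^{h-1}|X|/n$ frames of level $h$. Thus (a) holds with
\[
\Delta=\frac{|X|}n\sum_{h=1}^k(1-\omega)^{h-1}+n(1-\omega)^k|X|\le(1+\eps)\frac{|X|}{n\omega}=(1+\eps)\frac{n|X|}{|\Omega|}.
\]

For (b), maintain a residual matrix, initially the given one, and process the levels in increasing order. For a tile $\tau$ of level $h$, choose $\mb H_\tau$ so that $(\mb H_\tau)^\tau$ agrees with the residual on the core, and subtract it. This changes the residual only inside the frame of $\tau$. The frames of level $h$ are disjoint and lie in $V_h$. By induction, the residual is supported on $V_{h+1}$ after level $h$.

Each block left in $V_{k+1}$ is removed by its constant tile. Indeed, a coding scheme may replace any input or output by zero. So every array that is supported on a single position of $\Omega$ is a transfer matrix.
\end{proof}

The order of the levels matters only for computing the coefficients from $\mb C$. When the algorithm runs, all clusters work simultaneously.

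\section{Prepare-mix-and-shoot: An asymptotically optimal universal algorithm}\label{sec:algorithm}

\subsection{The algorithm}

We use the all-gather of~\cite{Bruck97}. Suppose that each of $G\le b^c$ processors holds a vector of length $z$. In round $t\in[c]$, member $i$ sends all vectors it knows to the members $i+\rho b^{t-1}\bmod G$, for all $\rho\in[p]$ with $\rho b^{t-1}<G$. These messages have length at most $zb^{t-1}$, and after $c$ rounds every member knows all $G$ vectors.

The first deliveries of each vector form a tree. Running these trees backwards, and adding at the vertices, gives \emph{reduce-scatter}: every member starts with one vector for each member, and ends with the sum of the vectors meant for it. Either operation costs at most $z(b^c-1)/p$, also when disjoint sets of processors run it in parallel.

\begin{theorem}\label{thm:alg}
For every $n\ge1$ and $\eps>0$ there is $\zeta>0$ such that the following holds for all $K,p,q$ and all integers $a\ge1$. Suppose that an $r$-round cluster with $n$ groups and messages of length at most $m$ has yield $Y\ge(1+\eps)K$, and that either
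\begin{enumerate}[(i)]
\item $w=b^{a-h}$ and $D=b^h$ for some $h\in[0,a]$, and $DBw\le\zeta K$; or
\item $w=b^{a-1}\le\sqrt K$, $D\le p-1$, and $Bw\le\zeta K$.
\end{enumerate}
Then there is a universal algorithm on $K$ processors with
\[
C_1\le2a+r,\qquad C_2\le\frac{2(b^a-1)}p+rm .
\]
\end{theorem}
\begin{proof}
Take $X$, $\Delta$ and the tiles from Lemma~\ref{lem:tiling}, with $\eps/2$ in place of $\eps$. Let $g$ be the least positive integer with $|X|gBw\ge K$, where in case (i) we also require $D\mid g$. A \emph{label} is an element of $X\times[0,g-1]\times[B]$. The number $Z$ of labels satisfies $K\le Zw\le(1+\zeta|X|)K$.

For every tile $\tau$ and all $\gamma,\delta\in[0,g-1]$, take a separate copy $(\tau,\gamma,\delta)$ of the cluster. Call the processors of these copies \emph{workers}. In copy $(\tau,\gamma,\delta)$, give the $y$-th packet of input group $i$ the label $(\phi_\tau(i),\gamma,y)$, and the $y$-th packet of output group $j$ the label $(\psi_\tau(j),\delta,y)$. Every label occurs on exactly $\Delta g$ input packets and $\Delta g$ output packets. Since $n/D=P/B$, the number of workers is
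\begin{equation}\label{eq:workers}
W=\frac{Z\Delta g}D\le\Big(1+\frac\eps2\Big)\frac{(Zw)^2}Y\le\frac{(1+\eps/2)(1+\zeta|X|)^2}{1+\eps}\,K\le K
\end{equation}
if $\zeta$ is small enough. There are finitely many sets $\Omega$ for each $n$, so $\zeta$ can be chosen to depend only on $n$ and $\eps$. We may thus take the workers to be distinct processors of the system.

Below we partition all $K$ processors into \emph{input classes}, one for each label and each of size at most $w$, possibly empty. We partition them likewise into \emph{output classes}. The data of an input class, padded with zeros, form the input packet of its label. The results required by an output class, padded in the same way, form the output packet of its label. Permuting and padding $\mb C$ accordingly gives a matrix of order $Zw$. Let $\mb C_{\gamma\delta}$ be its submatrix with row labels $(\cdot,\gamma,\cdot)$ and column labels $(\cdot,\delta,\cdot)$. This is an $X\times X$ array of $Bw\times Bw$ blocks.

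The prepare phase will give every worker the input packets named by its $D$ input labels. We describe the middle phase first.

\smallskip\noindent\textbf{Mix phase:}
For each $(\gamma,\delta)$, write $\mb C_{\gamma\delta}=\sum_\tau(\mb H_\tau)^\tau$ using Lemma~\ref{lem:tiling}(b), and let copy $(\tau,\gamma,\delta)$ run with transfer matrix $\mb H_\tau$. The copies are disjoint, so this takes $r$ rounds and costs at most $rm$. Afterwards, the required output packet of each label is the sum of the workers' output packets that carry this label. The shoot phase will form these sums and deliver their coordinates.

\smallskip\noindent\textbf{Prepare and shoot phases, case (i):}
Denote by $(\tau,\gamma,\delta,u)$ the worker that plays processor $u$ in copy $(\tau,\gamma,\delta)$. Its list of $D$ input labels does not depend on $\delta$. Put it in the input class of the label at position $\delta\bmod D$ of this list. Every class receives $\Delta g/D=W/Z\le w$ workers. Since $Zw\ge K$, the other processors can be added so that no class exceeds size $w$.

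First, every input class performs all-gather, in $a-h$ rounds. Each worker now knows the packet at its own position of its list. Next, the $D$ workers with the same $\tau,\gamma,u$ and $\floor{\delta/D}$ perform all-gather on these packets, in $h$ rounds. They share one list and occupy all of its positions, so each obtains all of its input packets. The phase takes $a$ rounds and costs at most
\[
\frac{w-1}p+w\cdot\frac{D-1}p=\frac{b^a-1}p .
\]

Symmetrically, the list of output labels does not depend on $\gamma$. Put each worker in the output class of the label at position $\gamma\bmod D$, and add the other processors as before. The $D$ workers with the same $\tau,\delta,u$ and $\floor{\gamma/D}$ perform reduce-scatter on their output packets. Each then holds one packet, which carries the label of its own output class. Processors that are not workers hold the zero packet. A reduce-scatter of the coordinates within each output class finishes the computation. The rounds and cost are those of the prepare phase.

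\smallskip\noindent\textbf{Prepare and shoot phases, case (ii):}
Split the processors as evenly as possible into $\ceil{K/w}$ classes with distinct labels, and use them as both input and output classes. The remaining labels have empty classes and need no communication. If $w=1$, every class has one member. Otherwise $w\ge b$, and every class has at least $w-1$ members because $K\ge w^2$. In both cases, the members of a class have at least $w(p-1)$ ports in total.

First, every class performs all-gather, in $a-1$ rounds. By~\eqref{eq:workers}, its packet is needed $\Delta g=WD/Z\le w(p-1)$ times, and every worker needs $D<p$ packets. So all packets can be delivered in one more round. The cost is at most $(w-1)/p+w=(b^a-1)/p$.

In the shoot phase, every worker sends each of its output packets to a member of the corresponding class, with at most $p$ packets per member. The members add what they receive and perform reduce-scatter within their class. The rounds and cost are again those of the prepare phase.

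\smallskip
In both cases only the coefficients of the mix phase depend on $\mb C$, so the algorithm is universal.
\end{proof}

\subsection{Choosing the parameters}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:basic}(a), $p\Gamma_T(K)\ge\sqrt{2K}-2$, so the lower bound follows from Theorem~\ref{thm:lower}. We must show that $\limsup C_2^*(T)/\Gamma_T(K)\le1$. Start from a subsequence along which the ratio tends to its upper limit. We may then pass to further subsequences freely. In particular, we may assume that $s=T-L$ is constant or tends to infinity.

The second case reduces to the first. Indeed, for any constant $s_0\ge4$, the first case and Lemma~\ref{lem:basic}(b),(c) give
\[
pC_2^*(T)\le pC_2^*(L+s_0)\le(1+o(1))\sqrt{\frac{2K}{1-3/s_0}},
\]
and $s_0$ is arbitrary. So let $s$ be constant.

Fix $0<\eps<1/100$, and define $\lambda$ by $F(\lambda)=\min((1+3\eps)K,\,b^T)$. By Lemma~\ref{lem:stable},
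\[
S(\lambda)\le\frac{1+o(1)}{1-4\sqrt{3\eps}}\,\Gamma_T(K).
\]
Since $\eps$ is arbitrary, it suffices to show that $C_2^*(T)\le(1+\eps)S(\lambda)$ along a subsequence.

If $F(\lambda)=b^T$, then $K>b^{T-1}$. Hence $T=L$, and~\eqref{eq:ps} has cost exactly $S(\lambda)$. We may therefore assume that $F=F(\lambda)=(1+3\eps)K$. Let $a,M,r$ be associated with $\lambda$. By Lemma~\ref{lem:basic}(c), we may assume that $r$ is constant.

Since $p=o(\sqrt K)$, we have $S(\lambda)\to\infty$. If $a=0$ then $S(\lambda)\le r$, so eventually $a\ge1$. Then $M<b\lambda\le2p\lambda$ and $S(\lambda)\le(r+4)\lambda$. Consequently
\[
\lambda\to\infty,\qquad \lambda\le M\le\sqrt F\le\sqrt{2K}.
\]
We will exhibit clusters with constant $n$ that satisfy (i) or (ii) of Theorem~\ref{thm:alg} for large $K$, and have
\begin{equation}\label{eq:goal}
Y\ge(1-\eps)F,\qquad m\le(1+\eps)\lambda .
\end{equation}
Since $(1-\eps)F\ge(1+\eps)K$ and $2a+r=T$, Theorem~\ref{thm:alg} and~\eqref{eq:S} then finish the proof. Below, $N$ is a constant, chosen large enough that the displayed estimates imply~\eqref{eq:goal}.

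\smallskip\noindent\emph{Case 1: $p$ is constant.}
Use~\eqref{eq:cube} with $d=p$, $N=D=b^h$, $\sigma=w=M/N$ and $\ell=\ceil{\lambda/w}\le N$. Here $h\le a$ for large $K$. With $M$ and $r$ fixed, expression~\eqref{eq:F} is increasing on $[0,M]$, and $Y$ equals its value at $\ell w$ minus $pr\ell w^2$. Thus
\[
Y\ge F-prM^2/N\ge(1-pr/N)F,\qquad m=\ell w\le(1+b/N)\lambda .
\]
Condition (i) holds because $DBw=M=o(K)$.

\smallskip
In the remaining cases $p\to\infty$. We use condition (ii) with $w=M/b\le\sqrt K$. For cube clusters we take
\[
\sigma=w\floor{(p-1)/N}=(1-o(1))M/N,
\]
so that $D\le p-1$. Since $p\lambda/M>p/b$, we may assume that $p\lambda/M\to\kappa\in[1,\infty]$.

\smallskip\noindent\emph{Case 2: $\kappa<\infty$.}
Here $\lambda/M\to0$, so $F/M^2\to1+2r\kappa+\binom r2\kappa^2$. Use~\eqref{eq:cube} with $\ell=1$ and the constant $d=\ceil{\kappa N}$. Then
\[
Y=\sigma^2\Big(N^2+2dr(N-1)+d^2\binom r2\Big)\ge(1-1/N-o(1))F,
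\]
\[
m\le(1+o(1))\frac{dM}{Np}+1\le(1+1/N+o(1))\lambda .
\]
Also $Bw=\sigma=o(K)$.

\smallskip\noindent\emph{Case 3: $\kappa=\infty$ and $r\ge2$.}
Here $F=(1+o(1))\binom r2p^2\lambda^2$. Use Lemma~\ref{lem:shift} with $D=\min(\floor{\lambda/w},p-1)$. Since $\lambda/w\to\infty$ and $\lambda/w\le p+1$,
\[
m=Dw=(1-o(1))\lambda,\qquad Y=(1-o(1))F .
\]
Also $Bw\le p^2\lambda=O(K/\lambda)=o(K)$.

\smallskip\noindent\emph{Case 4: $\kappa=\infty$ and $r=1$.}
Here $F=(1+o(1))p\lambda(2M-\lambda)$, and we use~\eqref{eq:clique}. We may assume that $\lambda/M\to\theta\in[0,1]$.

If $\theta>0$, take $d=p$ and $\ell=\ceil{\theta N}$. Then
\[
Y\ge\Big(1-\frac1{N\theta(2-\theta)}-o(1)\Big)F,\qquad m=\ell\sigma\le\Big(1+\frac1{N\theta}+o(1)\Big)\lambda .
\]

If $\theta=0$, take $\ell=1$ and $d=\floor{p/e}$, where $e=\ceil{\sigma/\lambda}$. Both $\sigma/\lambda$ and $p/e$ tend to infinity, so $(d+1)\sigma=(1+o(1))p\lambda$. Moreover $\floor{p/d}\ge e$. Hence
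\[
Y=2(N-1)(d+1)\sigma^2=(1-1/N+o(1))F,\qquad m\le\ceil\lambda .
\]

For both choices $Y=O(K)$ and $\sigma\to\infty$, so $Bw=(d+1)\sigma\le Y/\sigma=o(K)$.
\end{proof}

\subsection{Consequences}

\begin{corollary}\label{cor:min}
Let $p=o(\sqrt K)$. Then $C_2^*(L)=(1+o(1))\Gamma_L(K)$, and its ratio to the cost $\Gamma_L(b^L)$ in~\eqref{eq:ps} satisfies
\[
1-4\sqrt{1-K/b^L}-o(1)\ \le\ \frac{C_2^*(L)}{\Gamma_L(b^L)}\ \le\ (1+o(1))\,(K/b^L)^{1/4}.
\]
In particular, the cost in~\eqref{eq:ps} is asymptotically optimal among universal $L$-round algorithms if and only if $K/b^L\to1$.
\end{corollary}
\begin{proof}
Combine Theorem~\ref{thm:main} with Lemma~\ref{lem:stable} for $\lambda'=\lambda_{\max}$.
\end{proof}

\begin{remark}
If $K=b^L$ with $L$ odd and $p=o(\sqrt K)$, the optimum for $L$ rounds is asymptotically $(p+2)/\sqrt{2(p+1)}$ times $\sqrt{2K}/p$. So for this budget, Theorem~\ref{thm:lower} improves the earlier lower bound by a factor that grows with $p$.
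\end{remark}

\begin{corollary}\label{cor:extra}
Let $p=o(\sqrt K)$ and fix $s\ge2$. Then, with an absolute implied constant,
\[
C_2^*(L+s)=\Big(1+\frac{p+2}{2ps}+O\Big(\frac{\log s}{s^2}\Big)+o(1)\Big)\frac{\sqrt{2K}}p .
\]
\end{corollary}
\begin{proof}
Let $F(\lambda)=K$. By Lemma~\ref{lem:basic}(c), $s\le r\le s+O(\log s)$. As in the proof of Theorem~\ref{thm:main}, $M\le2p\lambda$ for large $K$, so $U=pr\lambda(1+O(1/r))$. Dividing~\eqref{eq:FU} by $U^2/2$ gives
\[
\frac{2K}{U^2}=1-\frac{p+2}{pr}+O(r^{-2}).
\]
The left-hand side lies in $[1/2,1]$ by Lemma~\ref{lem:basic}(a). Take inverse square roots and apply Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
The framework of~\cite[Section~III]{WR24} uses all-to-all encode as a black box. Prepare-mix-and-shoot can therefore replace prepare-and-shoot there, for decentralized encoding of any systematic linear code. Vector data are handled coordinate by coordinate, which multiplies $C_2$ by the vector length and leaves $C_1$ unchanged.
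\end{remark}

\section{Discussion and Future Work}

For $p=o(\sqrt K)$, we determined the leading term of the communication needed for universal linear all-to-all encode, under every feasible round budget and over every finite field. The leading term does not depend on the field.

The lower bound has relative error $O(K^{-1/4})$, but the algorithm converges far more slowly, because the set $X$ in Lemma~\ref{lem:tiling} is very large. A smaller tiling would be needed to obtain gains for systems of practical size. Our lower bound concerns linear schemes with one field element per processor. We leave open whether nonlinear messages, or coding across the coordinates of long data vectors, change the trade-off.

\end{document}
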